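\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\HG{H_{\text{G}}}
\def\HC{H_{\text{C}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Testing the Isotropic Cauchy Hypothesis: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isotropic Cauchy vector is much harder to tell from an isotropic Gaussian one than the classical theory of error exponents suggests. Fahs, Abou-Faycal and Issa made this precise by finding the asymptotic error probabilities of the optimal Bayesian and Neyman-Pearson detectors as the dimension grows. We give a short, elementary proof of both of their theorems. In a suitable coordinate the likelihood ratio is exactly a Gaussian function, and the Cauchy law has a bounded density that converges. A single tail estimate then covers every case. The proof also corrects a misprinted constant in the Bayesian theorem and identifies an exponent that the Neyman-Pearson theorem left unspecified.
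\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} two simple hypotheses are tested on $n$ Independent and Identically Distributed (IID) observations, the error of the optimal Likelihood Ratio Test (LRT) decays exponentially in $n$~\cite[Ch.~11]{cover}. Fahs, Abou-Faycal and Issa~\cite{fai} showed that this fails when an isotropic Gaussian vector is tested against an isotropic Cauchy vector, whose coordinates are dependent. They found three rates:
\begin{enumerate}
\item the Bayesian probability of error is of order $\sqrt{\ln n/n}$;
\item at a fixed probability of false alarm, the probability of a miss is of order $1/\sqrt{n}$;
\item at a fixed probability of a miss, the probability of false alarm is exponentially small.
\end{enumerate}
Their proof expresses the decision boundary through two branches of the Lambert function, expands these branches in three regimes of the threshold, and determines the regime of each detector. It then treats misses by incomplete Gamma functions and false alarms by Stirling's formula and a Laplace approximation. The third rate needs separate upper and lower bounds.

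We obtain all three rates from one estimate. The argument rests on two observations.
\begin{itemize}
\item[$\bullet$] First, there is a statistic $W\geq 0$ in terms of which the likelihood ratio is {\em exactly\/} a constant times $e^{-(n+1)W^2/4}$. Both error probabilities are therefore integrals of one density, that of $W$ under the Cauchy hypothesis.
\item[$\bullet$] Second, this density does not concentrate as $n$ grows. It stays bounded and tends to a continuous positive limit, so in a Gaussian tail integral it can be replaced by its value at the threshold, wherever the threshold lies.
\end{itemize}
As a result, we never expand the decision boundary or separate regimes in the tail estimate, and Stirling's formula is not needed. Beyond calculus and the optimality of the LRT, we use only dominated convergence and the usual asymptotics of the Gaussian tail.

The ingredients are classical. The substitution $u^2/2=t-1-\ln t$ that defines $W$ is the one used by Temme~\cite{temme} in the uniform asymptotics of the incomplete Gamma functions, and our tail estimate is Laplace's method with a moving endpoint. The rates also have precedents, because the isotropic Cauchy law is a scale mixture of IID Gaussian laws. The Bayes risk of testing a point null against a smooth mixture was studied by Rubin and Sethuraman~\cite{rubin} and, in one-parameter exponential families, by Johnson and Truax~\cite{johnson}. The recent account~\cite{datta} proceeds through an expansion of the Bayes factor and a moderate deviation theorem, neither of which is needed here. Error exponents for mixed memoryless sources were studied by Han and Nomura~\cite{han}, and the authors of~\cite{fai} went on to extend Stein's lemma to correlated observations~\cite{fai2}. We use no result from these papers.

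Section~\ref{sec:PF} sets up the problem and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:proofs} contains their complete proofs, and Section~\ref{sec:con} concludes. An appendix gives a refinement on which the theorems do not depend.

\paragraph*{Notations}
For positive sequences, $u_n\sim v_n$ means that $u_n/v_n\to1$, and $u_n=\Theta(v_n)$ means that $u_n/v_n$ stays between two positive constants. We put $x_+=\max(x,0)$. The Gaussian tail function is $Q(x)=(2\pi)^{-1/2}\int_x^\infty e^{-u^2/2}\,du$. By l'H\^opital's rule,
\begin{equation}
2Q(x)\sim\sqrt{\frac{2}{\pi}}\,\frac{e^{-x^2/2}}{x}\qquad\text{as }x\to\infty.
\label{eq:Q}
\end{equation}

\section{Problem Formulation}
\label{sec:PF}
We observe a vector ${\bf Y}\in\mathbb{R}^n$ whose law is one of the following:
\begin{equation*}
\left\{\begin{array}{ll}
\HG: & \text{isotropic Gaussian } \mathcal{N}(0,\sigma^2),\\
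\HC: & \text{isotropic Cauchy } \mathcal{C}(0,\gamma).
\end{array}\right.
\end{equation*}
The parameters $\sigma,\gamma>0$ are fixed. Throughout,
\begin{equation*}
\xi=\sqrt{2}\,\frac{\sigma}{\gamma},\qquad a=\frac{1}{\xi^2},\qquad m=\frac{n+1}{2}.
\end{equation*}
Dividing the observation by $\gamma$ does not change the problem. After this is done, the two densities are
\begin{equation}
p_G({\bf y})=\frac{e^{-a\|{\bf y}\|^2}}{\pi^{n/2}\xi^n},\qquad
p_C({\bf y})=\frac{\Gamma(m)}{\pi^m}\,\frac{1}{(1+\|{\bf y}\|^2)^{m}}.
\label{eq:pdfs}
\end{equation}
Let $P_F$ and $P_D$ be the probabilities of deciding $\HC$ under $\HG$ and under $\HC$, respectively. Thus $P_F$ is the probability of false alarm and $1-P_D$ is that of a miss.

The LRT with threshold $\eta>0$ decides $\HG$ exactly when $p_G({\bf Y})/p_C({\bf Y})\geq\eta$. By the Neyman-Pearson lemma, it minimizes each error probability among the tests for which the other is no larger. Given priors $\pi_G$ and $\pi_C$, the threshold $\pi_C/\pi_G$ gives the Maximum A Posteriori (MAP) detector, which minimizes $P_e=\pi_GP_F+\pi_C(1-P_D)$.

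\section{Main Results}
\label{sec:main}
The first theorem concerns the Bayesian setting. It is~\cite[Th.~1]{fai}, with the constant corrected as explained in Remark~\ref{rem:constant}.

\begin{theorem}
\label{th:bayes}
Fix $0<\pi_G<1$ and $\pi_C=1-\pi_G$, and put
\begin{equation*}
\tilde\eta=\frac{\pi_C}{\pi_G},\qquad K=\left(\frac{\xi\,e^{1/\xi^2}}{2\tilde\eta}\right)^{2}.
\end{equation*}
As $n\to\infty$, the MAP detector satisfies
\begin{align*}
1-P_D&\sim\sqrt{\frac{2}{\pi}}\,\frac{1}{\tilde\eta}\sqrt{\frac{\ln(Kn)}{Kn}},\\
P_F&\sim\sqrt{\frac{2}{\pi}}\,\frac{1}{\sqrt{Kn\ln(Kn)}},\\
P_e&\sim\sqrt{\frac{2}{\pi}}\,\frac{\pi_C}{\tilde\eta}\sqrt{\frac{\ln(Kn)}{Kn}}.
\end{align*}
\end{theorem}

\begin{remark}
\label{rem:constant}
The arXiv version of~\cite[Th.~1]{fai} prints these formulas with $C=\sqrt{\xi/(2\tilde\eta)}\;e^{1/(2\xi^2)}$ in place of $K=C^4$. In other words, it has a square root where a square belongs. The printed expressions are asymptotically $C^{3/2}$ times those above, so they are correct only if $C=1$. The slip occurs in the last substitution: inserting equation~(5) of~\cite{fai} into Lemma~1 of that paper also gives $K$.
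\end{remark}

The second theorem is~\cite[Th.~2]{fai}, with the exponent in its second case made explicit. Let $L$ be a random variable with the L\'evy density
\begin{equation}
f(t)=\frac{1}{\xi\sqrt{\pi}}\,t^{-3/2}e^{-a/t},\qquad t>0.
\label{eq:levy}
\end{equation}
The substitution $t=2a/x^2$ shows that $f$ is the density of $2a/N^2$ for a standard Gaussian $N$. For $0<\eps<1$, define $E(\eps)>0$ by
\begin{equation}
\Pr\left(\tfrac12(L-1-\ln L)\leq E(\eps)\right)=\eps.
\label{eq:E}
\end{equation}

\begin{theorem}
\label{th:np}
Fix $0<\eps<1$. The optimal Neyman-Pearson detectors behave as follows.
\begin{itemize}
\item Case 1: if $P_F=\eps$, then
\begin{equation*}
1-P_D\sim\frac{\kappa_0}{\sqrt{n}},\qquad
\kappa_0=\sqrt{\frac{2}{\pi}}\,\frac{2}{\xi}\,e^{-1/\xi^2}\,Q^{-1}\!\left(\frac{\eps}{2}\right).
\end{equation*}
\item Case 2: if $1-P_D=\eps$, there are constants $\kappa_1,\kappa_2,\kappa_3,\kappa_4>0$, independent of $n$, such that
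\begin{equation*}
\frac{\kappa_1e^{-\kappa_2n}}{\sqrt{n}}\leq P_F\leq\frac{\kappa_3e^{-\kappa_4n}}{\sqrt{n}}.
\end{equation*}
Any exponents with $0<\kappa_4<E(\eps)<\kappa_2$ can be used.
\end{itemize}
\end{theorem}

Appendix~\ref{app:sharp} shows that one can even take $\kappa_2=\kappa_4=E(\eps)$.

\section{Technical Proofs}
\label{sec:proofs}

\subsection{Preliminaries}
Define
\begin{equation*}
T=\frac{a}{m}\left(1+\|{\bf Y}\|^2\right),\qquad
\rho(t)=\sqrt{2(t-1-\ln t)},\qquad W=\rho(T).
\end{equation*}
By~\eqref{eq:pdfs}, the likelihood ratio is proportional to $T^me^{-mT}$. Hence
\begin{equation}
\frac{p_G({\bf Y})}{p_C({\bf Y})}=A_n\,e^{-mW^2/2}
\label{eq:lr}
\end{equation}
for some constant $A_n>0$. The LRT with threshold $\eta=A_ne^{-mw^2/2}$, $w\geq0$, thus decides $\HG$ exactly when $W\leq w$. If $g_n$ denotes the density of $W$ under $\HC$, its error probabilities are
\begin{equation}
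1-P_D(w)=\int_0^wg_n(u)\,du,\qquad
P_F(w)=A_n\int_w^\infty e^{-mu^2/2}\,g_n(u)\,du.
\label{eq:errors}
\end{equation}
We need only the following facts about $g_n$.

\begin{lemma}
\label{lem:density}
The densities $g_n$, $n\geq5$, are bounded by a common constant $M$. They converge uniformly on compact subsets of $[0,\infty)$ to the density $g$ of $\rho(L)$. The function $g$ is continuous and strictly positive on $[0,\infty)$, and $g(0)=2e^{-a}/(\xi\sqrt{\pi})$.
\end{lemma}

\begin{proof}
In polar coordinates,~\eqref{eq:pdfs} shows that under $\HC$ the density of $\|{\bf Y}\|^2$ at $s>0$ is proportional to
\begin{equation*}
s^{n/2-1}(1+s)^{-m}=(1+s)^{-3/2}\left(1-\frac{1}{1+s}\right)^{m-3/2}.
\end{equation*}
Therefore $T$ has density $f_n=c_nk_n$, where $c_n$ is a normalizing constant and
\begin{equation}
k_n(t)=t^{-3/2}\left(1-\frac{a}{mt}\right)_+^{m-3/2}\leq t^{-3/2}e^{-a/(2t)},\qquad t>0.
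\label{eq:kn}
\end{equation}
The inequality uses $1-x\leq e^{-x}$ and $m\geq3$. The bound is integrable, and $k_n(t)\to t^{-3/2}e^{-a/t}$ uniformly on compact subsets of $(0,\infty)$. By dominated convergence $c_n\to1/(\xi\sqrt{\pi})$, and so $f_n\to f$ uniformly on such sets.

The function $\rho$ decreases from $\infty$ to $0$ on $(0,1]$ and increases from $0$ to $\infty$ on $[1,\infty)$. Let $t_-(u)\leq1\leq t_+(u)$ be its two continuous inverses. Differentiating $u^2/2=t-1-\ln t$ gives $|t_\pm'(u)|=J(t_\pm(u))$ for $u>0$, where
\begin{equation*}
J(t)=\frac{t\,\rho(t)}{|t-1|}.
\end{equation*}
Since $\rho(t)/|t-1|\to1$ as $t\to1$, setting $J(1)=1$ makes $J$ continuous and positive on $(0,\infty)$. Changing variables, we obtain
\begin{equation*}
g_n(u)=\sum_{\pm}(f_nJ)\big(t_\pm(u)\big),\qquad g(u)=\sum_{\pm}(fJ)\big(t_\pm(u)\big).
\end{equation*}
These formulas give the stated convergence, the continuity and positivity of $g$, and the value $g(0)=2f(1)$.

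Finally, $\ln t\geq1-1/t$ gives $\rho(t)^2\leq2(t-1)^2/t$, that is, $J(t)\leq\sqrt{2t}$. By~\eqref{eq:kn}, $f_n(t)J(t)\leq\sqrt{2}\,c_n\,t^{-1}e^{-a/(2t)}$, which is bounded uniformly in $t$ and $n$.
\end{proof}

\subsection{The Error Probabilities}
The next lemma serves all three detectors.

\begin{lemma}
\label{lem:errors}
We have $A_n\sim\frac{\xi}{2}\,e^{a}\sqrt{n}$. Let the thresholds $w_n>0$ converge to some $w\in[0,\infty)$, and put $x_n=w_n\sqrt{m}$. Then
\begin{equation}
P_F(w_n)\sim\frac{g(w)}{g(0)}\;2Q(x_n).
\label{eq:PF}
\end{equation}
If $w=0$, then also
\begin{equation}
1-P_D(w_n)\sim\sqrt{\frac{2}{\pi}}\,\frac{x_n}{A_n}.
\label{eq:PM}
\end{equation}
\end{lemma}

\begin{proof}
Let $I_n(v)=\int_v^\infty e^{-mu^2/2}\,du=\sqrt{2\pi/m}\;Q(v\sqrt{m})$. For $v,\delta\geq0$, the inequality $(u+\delta)^2\geq u^2+\delta^2$ on $u\geq v$ gives $I_n(v+\delta)\leq e^{-m\delta^2/2}I_n(v)$. Take $\delta=m^{-1/4}$ and split the integral for $P_F(w_n)$ in~\eqref{eq:errors} at $w_n+\delta$. This yields
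\begin{equation*}
\left|\frac{P_F(w_n)}{A_nI_n(w_n)}-g(w)\right|
\leq\sup_{w_n\leq u\leq w_n+\delta}|g_n(u)-g(w)|+Me^{-\sqrt{m}/2}.
\end{equation*}
The right side tends to zero by Lemma~\ref{lem:density}. Since $g(w)>0$,
\begin{equation}
P_F(w_n)\sim A_n\,g(w)\sqrt{\frac{2\pi}{m}}\;Q(x_n).
\label{eq:raw}
\end{equation}
The same argument applies to the thresholds $w_n=0$, for which $P_F=1$ and $Q(x_n)=1/2$. It gives
\begin{equation}
A_n\sim\sqrt{\frac{2}{\pi}}\,\frac{\sqrt{m}}{g(0)}\sim\frac{\xi}{2}\,e^{a}\sqrt{n}.
\label{eq:An}
\end{equation}
Substituting~\eqref{eq:An} into~\eqref{eq:raw} proves~\eqref{eq:PF}. If $w_n\to0$, then~\eqref{eq:errors} and Lemma~\ref{lem:density} give $1-P_D(w_n)\sim g(0)w_n=g(0)x_n/\sqrt{m}$, which is~\eqref{eq:PM} by~\eqref{eq:An}.
\end{proof}

\subsection{The Bayesian Detection Problem; Proof}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
By~\eqref{eq:An}, $A_n/\tilde\eta\sim\sqrt{Kn}$. By~\eqref{eq:lr}, for large $n$ the MAP detector has threshold $w_n=x_n/\sqrt{m}$, where
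\begin{equation*}
e^{x_n^2/2}=\frac{A_n}{\tilde\eta}\sim\sqrt{Kn}.
\end{equation*}
Thus $x_n\sim\sqrt{\ln(Kn)}$ and $w_n\to0$. Lemma~\ref{lem:errors} and~\eqref{eq:Q} now give
\begin{align*}
1-P_D&\sim\sqrt{\frac{2}{\pi}}\,\frac{x_n}{A_n}\sim\sqrt{\frac{2}{\pi}}\,\frac{1}{\tilde\eta}\sqrt{\frac{\ln(Kn)}{Kn}},\\
P_F&\sim\sqrt{\frac{2}{\pi}}\,\frac{e^{-x_n^2/2}}{x_n}\sim\sqrt{\frac{2}{\pi}}\,\frac{1}{\sqrt{Kn\ln(Kn)}}.
\end{align*}
In particular $P_F/(1-P_D)\to0$, so $P_e\sim\pi_C(1-P_D)$.
\end{proof}

\subsection{The Neyman-Pearson Formulation; Proof}

\begin{proof}[Proof of Theorem~\ref{th:np}]
By~\eqref{eq:errors}, as $w$ runs from $0$ to $\infty$, $P_F(w)$ falls continuously from $1$ to $0$ and $1-P_D(w)$ rises continuously from $0$ to $1$. In each case, therefore, some threshold $w_n>0$ meets the constraint exactly, and the corresponding LRT is optimal. Put $x_n=w_n\sqrt{m}$.

{\em Case 1.} For every fixed $w>0$,~\eqref{eq:PF} shows that $P_F(w)\to0$. Since $P_F(w_n)=\eps$, monotonicity forces $w_n\to0$. Then~\eqref{eq:PF} gives $2Q(x_n)\to\eps$, that is, $x_n\to Q^{-1}(\eps/2)$. By~\eqref{eq:PM} and~\eqref{eq:An}, $1-P_D\sim\kappa_0/\sqrt{n}$.

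{\em Case 2.} By Lemma~\ref{lem:density}, $1-P_D(w)$ converges for each $w$ to $\Psi(w)=\int_0^wg(u)\,du$. This is the distribution function of $\rho(L)$, and it is continuous and strictly increasing. Since $1-P_D(w_n)=\eps$, monotonicity forces $w_n\to w_\eps$, where $w_\eps=\Psi^{-1}(\eps)>0$. Then~\eqref{eq:PF} and~\eqref{eq:Q} give
\begin{equation}
P_F\sim\frac{2\,g(w_\eps)}{\sqrt{\pi}\,g(0)\,w_\eps}\;\frac{e^{-(n+1)w_n^2/4}}{\sqrt{n}}.
\label{eq:case2}
\end{equation}
By~\eqref{eq:E}, $w_n^2/4\to w_\eps^2/4=E(\eps)$. Both bounds follow for large $n$, with any $0<\kappa_4<E(\eps)<\kappa_2$. As $P_F>0$ for every $n$, adjusting $\kappa_1$ and $\kappa_3$ covers the finitely many remaining values of $n$.
\end{proof}

\section{Conclusion}
\label{sec:con}
The three detectors of~\cite{fai} are three choices of threshold in the same pair of integrals~\eqref{eq:errors}. The proof also explains the form of the results.
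\begin{enumerate}
\item The limiting density of $W$ under $\HC$ is positive at the origin, so the probability of a miss is asymptotically proportional to the threshold when the threshold is small. Thresholds of order $1/\sqrt{n}$ and $\sqrt{\ln n/n}$ give the two slow rates.
\item For the MAP detector, misses come from the whole interval $[0,x_n]$ of values of $\sqrt{m}\,W$. False alarms come mainly from a layer of width of order $1/x_n$ beyond it. This accounts for the factor $x_n^2\sim\ln n$ between the two Bayesian errors.
\item The Cauchy vector is a Gaussian vector with random variance $\gamma^2/N^2$, which has the law of $L\sigma^2$. The quantity $\frac12(L-1-\ln L)$ is the relative entropy of $\mathcal{N}(0,L\sigma^2)$ with respect to $\mathcal{N}(0,\sigma^2)$. Thus $E(\eps)$ is a quantile of a random Stein exponent, a form familiar from mixed memoryless sources~\cite{han}.
\end{enumerate}

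\appendices
\section{Matching Exponents in Case 2}
\label{app:sharp}
We show that in Case 2 of Theorem~\ref{th:np},
\begin{equation*}
P_F=\Theta\left(\frac{e^{-nE(\eps)}}{\sqrt{n}}\right).
\end{equation*}
By~\eqref{eq:case2}, it suffices to prove that $w_n-w_\eps=O(1/n)$.

For $m\geq3$ and $x>0$ we claim that
\begin{equation}
\left|\left(1-\frac{x}{m}\right)_+^{m-3/2}-e^{-x}\right|\leq\frac{2x+x^2}{m}\,e^{-x/2}.
\label{eq:rate}
\end{equation}
Both terms on the left lie in $[0,e^{-x/2}]$, which settles the case $x\geq m/2$. For $x<m/2$, we use $|\ln(1-y)+y|\leq y^2$, valid for $0\leq y\leq1/2$, with $y=x/m$. It shows that the logarithms of the two terms differ by at most $(2x+x^2)/m$, and the mean value theorem gives~\eqref{eq:rate}.

Substituting $x=a/t$ and applying~\eqref{eq:rate}, we get
\begin{equation*}
\int_0^\infty\left|k_n(t)-t^{-3/2}e^{-a/t}\right|dt
\leq\frac{\xi}{m}\int_0^\infty x^{-1/2}(2x+x^2)\,e^{-x/2}\,dx=O(1/n).
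\end{equation*}
Hence $c_n=1/(\xi\sqrt{\pi})+O(1/n)$ and $\int_0^\infty|f_n-f|\,dt=O(1/n)$. The set $\{t:\rho(t)\leq w_n\}$ has probability $\eps=\Psi(w_\eps)$ under $f_n$ and probability $\Psi(w_n)$ under $f$. Therefore $\Psi(w_n)-\Psi(w_\eps)=O(1/n)$. Since $w_n\to w_\eps$ and $\Psi'(w_\eps)=g(w_\eps)>0$, it follows that $w_n-w_\eps=O(1/n)$.

\end{document}
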